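\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\ind}{index}

\title{A sharp interaction threshold for ordering the highly excited real states of a Bose--Einstein condensate in a square box by their Morse indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computations with the constrained gentlest ascent dynamics suggest that an excited state of a Bose--Einstein condensate with a higher Morse index has a higher energy and a higher chemical potential. We ask up to which repulsive interaction strength $\beta$ this rule governs all highly excited states, and answer the question for real-valued states in the unit square box. The threshold is an explicit number $\beta_c\approx5.40$ given by complete elliptic integrals. For $0<\beta<\beta_c$, all states of sufficiently high energy are classified. Each large linear eigenvalue of multiplicity $r$ gives rise to exactly $3^r-1$ states, there are no others at high energy, and these states are nondegenerate, have explicit indices and obey the rule. For sufficiently small $\beta>0$, the classification and the rule extend to all real stationary states. For every $\beta>\beta_c$, the rule fails at arbitrarily high energies, for the energy and the chemical potential simultaneously. In addition, for each $\beta>0$ the set of all real stationary states is proved to be bounded in $L^4$, so that violations of the rule have bounded size.
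\end{abstract}

\noindent\emph{Keywords:} constrained saddle points, Morse index, Bose--Einstein condensates, excited states, lattice points

\section{Introduction}

In mean-field theory, the stationary states of a Bose--Einstein condensate (BEC) are the critical points of the Gross--Pitaevskii (GP) energy under a normalization constraint \cite{BC}. Each state has an energy, a chemical potential and a Morse index, and any of the three can be used to say how highly excited it is. Without interaction, the min-max principle shows that the three notions agree. With interaction, there is no such principle for arbitrary critical points.

The index has become important through numerical methods that take it as their input. Building on the gentlest ascent dynamics of E and Zhou \cite{EZ}, Liu, Xie and Yuan \cite{LXY} introduced a constrained version (CGAD) that targets states of a prescribed index; see also \cite{YHZ,ZLQ}. They asked how the three orders are related and settled the linear case. For the first few states in several traps, including the square box with interaction strengths $0\le\beta\le1000$, they observed the following rule:
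\begin{equation}\label{rule}
\ind(\phi)<\ind(\psi)\quad\Longrightarrow\quad E(\phi)<E(\psi)\ \text{ and }\ \mu(\phi)<\mu(\psi).
\end{equation}

The closest rigorous results that we know for the square concern local bifurcation. Del Pino, Garc\'ia-Meli\'an and Musso \cite{DGM} found the branches issuing from the second eigenvalue, and Bonheure et al.\ \cite{BSPTW} compared their indices and energies in the repulsive case. For the cubic equation with the attractive sign, Mugnai and Pistoia \cite{MP} proved that exactly $(3^r-1)/2$ pairs of branches leave an eigenvalue of multiplicity $r$ of a rectangle; see also \cite{CF}. These results hold in a neighborhood whose size depends on the eigenvalue. At a fixed $\beta>0$, however small, they therefore do not determine the highly excited states. For periodic problems, particular high-energy solutions close to nonresonant plane waves were constructed in \cite{KK}. To decide \eqref{rule}, one must control every solution, including the resonant ones.

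In this paper, we ask whether the rule \eqref{rule} has a critical interaction strength at high energy. It is not clear beforehand that any $\beta>0$ is admissible. The gaps between distinct eigenvalues of the square do not tend to infinity, the multiplicities are unbounded, and the interaction energy does not decay as the energy grows. We prove that a positive critical strength exists, compute it, and classify all highly excited real states below it. The threshold is set by the modes $\sin(m\pi x_1)\sin(\pi x_2)$, whose transverse profile stays nonlinear as $m\to\infty$.

The proof has two main steps. The first is an $L^4$ bound for all stationary states. The second is a reduction, with an error that decays like a power of the energy, to one-dimensional cubic equations coupled only through their total mass. Several ingredients are classical. The $L^4$ estimate for spectral windows belongs to a line of work running from Zygmund \cite{Z} to Bourgain, Burq and Zworski \cite{BBZ}. The grouping of lattice points near a circle uses an argument of Jarn\'ik \cite{J}, in the spirit of \cite{B}. The one-dimensional solutions are well-known elliptic waves \cite{CCR,GH}. We prove the quantitative forms of these facts that we need.

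Section~\ref{s:main} states the results. Section~\ref{s:bound} proves the $L^4$ bound. Section~\ref{s:red} derives and solves the one-dimensional problems, and section~\ref{s:order} returns to the square. Section~\ref{s:end} contains some final remarks. Three technical lemmas are proved in the appendices.

\section{Excited states, Morse indices and main results}\label{s:main}

Let $U=(0,1)^2$ and $\beta>0$. All wave functions are real. A \emph{stationary state} is a critical point of
\[
E(\phi)=\int_U\Big(\frac12|\nabla\phi|^2+\frac\beta2\phi^4\Big)\,d\mathbf{x}
\quad\text{on}\quad\{\phi\in H_0^1(U):\|\phi\|_{L^2}=1\}.
\]
It solves $-\frac12\Delta\phi+\beta\phi^3=\mu\phi$, where $\mu=\mu(\phi)$ is its chemical potential. The states $\phi$ and $-\phi$ are counted separately.

\begin{definition}
The Morse index of a stationary state $\phi$ is the number of negative directions of the quadratic form of $-\frac12\Delta+3\beta\phi^2-\mu$ on the tangent space $\{v\in H_0^1(U):\int_Uv\phi=0\}$. The state is nondegenerate if this restricted form has trivial kernel. An \emph{inversion} is a pair $(\phi,\psi)$ of stationary states, with the same $\beta$, that violates \eqref{rule}.
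\end{definition}

Let $\mathsf K(m)$ and $\mathsf E(m)$ be the complete elliptic integrals with parameter $m$. Define
\begin{equation}\label{betac}
\beta_c=\frac23(1+m_*)\mathsf K(m_*)^2,\qquad\text{where}\quad(3-m_*)\mathsf K(m_*)=4\mathsf E(m_*).
\end{equation}
The root $m_*\in(0,1)$ exists and is unique (Appendix~\ref{a:theta}). Numerically, $m_*\approx0.748$ and $\beta_c\approx5.40$; these values are not used in the proofs.

\begin{theorem}\label{t:main}
In the unit square, the following hold.
\begin{enumerate}[(a)]
\item If $0<\beta<\beta_c$, there is $\mu_0=\mu_0(\beta)$ such that no inversion involves a state with $\mu>\mu_0$.
\item There is $\beta_0>0$ such that no inversion exists when $0<\beta\le\beta_0$.
\item If $\beta>\beta_c$, there are pairs of nondegenerate states of arbitrarily large energy with
\[
\ind(\psi)=\ind(\phi)+1,\qquad E(\psi)<E(\phi),\qquad\mu(\psi)<\mu(\phi).
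\]
\end{enumerate}
\end{theorem}

To state the classification, we rescale. Put $u(\mathbf x)=\phi(\mathbf x/\pi)$ on $(0,\pi)^2$ and
\[
g=2\beta/\pi^2,\qquad\omega=2\mu/\pi^2,\qquad\cE=2E/\pi^2,\qquad g_c=2\beta_c/\pi^2.
\]
From now on $\av{\cdot}$ denotes a mean value and $\|u\|_p=\av{|u|^p}^{1/p}$. Then
\begin{equation}\label{gp}
-\Delta u+gu^3=\omega u,\qquad\av{u^2}=1,\qquad\cE=\av{|\nabla u|^2}+\frac g2\av{u^4}=\omega-\frac g2\av{u^4}.
\end{equation}
With $\N=\{1,2,\dots\}$, the functions $e_k=2\sin k_1x_1\sin k_2x_2$, $k\in\N^2$, form an orthonormal eigenbasis of $-\Delta$. Set
\[
r(n)=\#\{k\in\N^2:|k|^2=n\},\qquad i(\lambda)=\#\{k\in\N^2:|k|^2<\lambda\}.
\]
We shall use the divisor bound $r(n)\le n^{o(1)}$. Every stationary state belongs to exactly one of the sets
\[
\cS_n=\{u:\ n-1<\omega-3g\le n\},\qquad n\in\Z.
\]

\begin{theorem}\label{t:class}
Let $0<\beta_1<\beta_c$. There are $n_0$ and $C$, depending only on $\beta_1$, such that the following hold for $0<\beta\le\beta_1$ and $n\ge n_0$.
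\begin{enumerate}[(a)]
\item $\cS_n$ consists of exactly $3^{r(n)}-1$ states, all nondegenerate. For $1\le s\le r(n)$, exactly $2^s\binom{r(n)}s$ of them have index $i(n)+s-1$.
\item With $b=3g/4$, each state in $\cS_n$ of index $i(n)+s-1$ satisfies, up to errors of at most $Cgn^{-1/100}$,
\begin{equation}\label{levels}
\frac bs\le n+3g-\omega\le\frac bs+\frac{b^2}{s^2},\qquad
\frac b{2s}\le n+\frac{3g}2-\cE\le\frac b{2s}+\frac{b^2}{3s^2}.
\end{equation}
\end{enumerate}
Moreover, there is $\beta_0>0$ such that (a) holds for every $n$ when $0<\beta\le\beta_0$.
\end{theorem}

At $\beta=0$, only the indices $i(n)$ occur \cite{LXY}. The interaction fills in the missing ones.

\begin{corollary}\label{c:count}
Write an integer $k\ge0$ as $k=i(n)+s-1$ with $1\le s\le r(n)$. The number of stationary states of index $k$ is exactly $2^s\binom{r(n)}s$ for all large $k$ if $0<\beta<\beta_c$, and for all $k$ if $0<\beta\le\beta_0$.
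\end{corollary}

Finally, an approximate form of \eqref{rule} holds at every repulsive interaction strength.

\begin{theorem}\label{t:bound}
For each $\beta_1>0$ there is $C$ such that, for $0<\beta\le\beta_1$, all stationary states satisfy $\|\phi\|_{L^4}\le C$. Moreover, $\ind(\phi)<\ind(\psi)$ implies $E(\phi)<E(\psi)+C$ and $\mu(\phi)<\mu(\psi)+C$.
\end{theorem}

\section{A uniform bound for stationary states}\label{s:bound}

By odd reflection, a solution of \eqref{gp} becomes a smooth solution on $\mathbb T^2=(\mathbb R/2\pi\Z)^2$. The following window estimate (cf.\ \cite{BBZ}) is proved in Appendix~\ref{a:window}.

\begin{lemma}\label{l:window}
Let $\lambda,K\ge1$. If $v$ has Fourier support in $\{k\in\Z^2:||k|^2-\lambda|\le K\}$, then
\[
\|v\|_4\le CA(K)\|v\|_2,\qquad A(K)=K^{1/8}+K^{3/8}\lambda^{-1/8},
\]
with an absolute constant $C$.
\end{lemma}

Put $\|v\|_{(\lambda)}^2=\sum_k(1+||k|^2-\lambda|)|\hat v(k)|^2$. Summing over dyadic windows gives
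\begin{equation}\label{tail}
\|v\|_4\le C\|v\|_{(\lambda)},\qquad
\|v\|_4\le CK^{-1/8}\|v\|_{(\lambda)}\ \text{ if }\hat v(k)=0\text{ for }||k|^2-\lambda|\le K.
\end{equation}
The cubic nonlinearity is mass-critical in the plane, so we first need to improve on the Gagliardo--Nirenberg bound $\|u\|_4^4\le C\omega$.

\begin{lemma}\label{l:crude}
Every solution of \eqref{gp} satisfies $\|u\|_4^4\le C\omega^{5/6}$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Note that $2\le\av{|\nabla u|^2}\le\omega$. Let $\av{\cdot}_2$ denote the mean in $x_2$, and put $\rho(x_1)=\av{u^2}_2$. By the equation, the quantity
\[
P=\av{u_{x_1}^2-u_{x_2}^2+\omega u^2-\tfrac g2u^4}_2
\]
is independent of $x_1$. Averaging gives $P\le2\omega$. The equation also gives
\[
\tfrac12\rho''+P=\av{2u_{x_1}^2+\tfrac g2u^4}_2\ge0.
\]
Thus $\rho''\ge-4\omega$. Since $\rho\ge0$ has mean one, Taylor's formula at a maximum point yields $\max\rho\le C\omega^{1/3}$. As $u(x_1,0)=0$, we have $\max_{x_2}u^2\le C\rho^{1/2}\av{u_{x_2}^2}_2^{1/2}$. Hence
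\[
\av{u^4}\le C(\max\rho)\,\av{\rho}^{1/2}\av{u_{x_2}^2}^{1/2}\le C\omega^{5/6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bound}]
Let $M=\|u\|_4\ge1$, and let $u_K$ be the part of $u$ with frequencies $K<||k|^2-\omega|\le2K$. Lemma~\ref{l:window} with $\lambda=\omega$, its dual form and the equation give $\|u_K\|_4\le CgK^{-1}A(K)^2M^3$. Summing dyadically, we obtain for every $K\ge1$
\[
M\le CA(K)+Cg\big(K^{-3/4}+K^{-1/4}\omega^{-1/4}\big)M^3.
\]
Lemma~\ref{l:crude} says that $\omega^{-1/4}\le CM^{-6/5}$. Take $K=DM^{16/5}$ with $D\ge1$. The last term is then at most $CgD^{-1/4}M$, which is at most $M/2$ for a suitable $D=D(\beta_1)$. Also $A(K)\le C_DM^{3/5}$. Therefore $M\le C$.

Next, let $L=-\Delta+3gu^2-\omega$. By \eqref{tail} and the bound on $M$, there is $K_0=K_0(\beta_1)$ such that $L$ is negative definite on $\operatorname{span}\{e_k:|k|^2<\omega-K_0\}$. On the other hand, $L\ge L_0:=-\Delta+gu^2-\omega$ and $L_0u=0$. So if $L$ is negative definite on a subspace $Z\perp u$, then $-\Delta-\omega$ is negative definite on $Z\oplus\mathbb Ru$. Consequently
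\begin{equation}\label{indexbound}
i(\omega-K_0)\le\ind(u)+1\le i(\omega).
\end{equation}
If $\ind(u)<\ind(u')$, this gives $i(\omega-K_0)<i(\omega')$, so $\omega<\omega'+K_0$. The claim for the energies follows from $\cE=\omega-gM^4/2$.
\end{proof}

\section{Reduction to one-dimensional problems}\label{s:red}

\subsection{Clusters of lattice points}

Let $n$ be a large integer and put
\[
R=\sqrt n,\qquad K=n^{1/8},\qquad W=\{k\in\Z^2:||k|^2-n|\le K\}.
\]
Call a line \emph{special} if it contains two distinct points of $W$ at distance at most $3K$. The \emph{foot} of a line is its point closest to the origin.

\begin{lemma}\label{l:geom}
For large $n$, the following hold.
\begin{enumerate}[(i)]
\item If $\ell$ is special, then $W\cap\ell$ lies within distance $4K$ of its foot. If $\ell$ is not parallel to an axis, then $W\cap\ell$ lies in one open quadrant.
\item Distinct special lines have no common point in $W$.
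\item If $k^1,\dots,k^4\in W$ have sum zero, then either they form two opposite pairs or, after reordering, $k^1,-k^2,-k^3,k^4$ lie on one special line.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k,k+a\in W$, then
\begin{equation}\label{ka}
|k\cdot a|\le K+|a|^2/2.
\end{equation}

(i) Take $k,k+a\in W\cap\ell$ with $1\le|a|\le3K$. By \eqref{ka}, $k$ is within $3K$ of the foot. The squared distance from any other point of $W\cap\ell$ to the foot is then at most $9K^2+2K$. The foot is orthogonal to $a$ and has length at least $R/2$. If both coordinates of $a$ are nonzero, both coordinates of the foot have modulus at least $R/(6K)>4K$.

(ii) Let $k\in W$ lie on both lines, and choose further points $k+a$ and $k+a'$ of $W$, one on each line. By (i), $|a|,|a'|\le8K$. By \eqref{ka}, the components of $a$ and $a'$ along $k$ are $O(K^2/R)$. The integer $\det(a,a')=O(K^3/R)$ therefore vanishes, and the lines coincide.

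(iii) Put $a=k^1+k^2$, $a'=k^1+k^3$ and $a''=k^1+k^4$. Their sum is $2k^1$, and
\begin{equation}\label{orth}
2a\cdot a'=|k^1|^2+|k^4|^2-|k^2|^2-|k^3|^2.
\end{equation}
By symmetry, all three mutual inner products have modulus at most $2K$. Reorder so that $|a''|\ge R/2$. If $a=0$ or $a'=0$, we have two opposite pairs. Otherwise, the components of $a$ and $a'$ along $a''$ are at most $4K/R$ in modulus, so $|a\cdot a'|\le2K$ implies $|a||a'|\le3K$. Hence $\det(a,a')=O(K^2/R)$ vanishes. The points $k^1$, $-k^2=k^1-a$, $-k^3=k^1-a'$ and $k^4=k^1-a-a'$ thus lie on a special line.
\end{proof}

The lemma partitions $W\cap\N^2$ into \emph{clusters}: the nonempty intersections with special lines, and the remaining single points. To each cluster $c$ we attach an index set $J_c$, which continues it beyond $W$, integers $\lambda_j$ $(j\in J_c)$, a constant $\alpha$, and a function $f(\xi)$ of one variable built from real coefficients $w=(w_j)_{j\in J_c}$.
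\begin{itemize}
\item \textbf{Single point $k$.} Here $J_c=\{k\}$, $\lambda_k=|k|^2$, $f=w_k$ and $\alpha=3/4$.
\item \textbf{Axis cluster}, on the line $k_1=d$ or $k_2=d$. Here $J_c=\N$, $\lambda_j=d^2+j^2$, $f=\sqrt2\sum_jw_j\sin j\xi$ and $\alpha=3/2$.
\item \textbf{Oblique cluster}, on a line at distance $d$ from the origin whose lattice points are $k+jp$, $j\in\Z$, with $|p|^2\ge2$. Put $\theta=k\cdot p/|p|^2$ and $\kappa_j=|p|(j+\theta)$. Here $J_c=\Z$, $\lambda_j=|k+jp|^2=d^2+\kappa_j^2$, $f=\sum_jw_je^{\mathrm i\kappa_j\xi}$ and $\alpha=3/4$.
\end{itemize}
We write $|\cdot|$ and $(\cdot,\cdot)$ for the $\ell^2$ norm and inner product, and call $N=|w|^2=\av{|f|^2}$ the \emph{mass}. Define
\[
q_c(w)=\alpha\big(\av{|f|^4}-2\av{|f|^2}^2\big).
\]
A direct calculation shows that
\begin{equation}\label{diag}
q_c(w)=-\frac34\sum_jw_j^4
\end{equation}
if $w$ is supported on one index, or on two indices of an oblique cluster.

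Let $u=\sum y_ke_k$ with $k\in W\cap\N^2$. Split $W$ into blocks $B$, namely the sets $W\cap\ell$ for special $\ell$ and the remaining single points. Let $u_B$ be the part of $u$ with frequencies in $B$. No block equals its opposite, and Lemma~\ref{l:geom}(iii) gives
\[
\av{u^4}=3\av{u^2}^2+3\sum_B\big(\av{|u_B|^4}-2\av{|u_B|^2}^2\big).
\]
An axis cluster accounts for two blocks, on which $|u_B|$ is distributed like $|f|/\sqrt2$. Any other cluster accounts for four blocks, on which $|u_B|$ is distributed like $|f|/2$. Therefore
\begin{equation}\label{split}
\av{u^4}=3|y|^4+\sum_cq_c(y_c),
\end{equation}
where $y_c$ is the part of $y$ in the cluster $c$.

On each coefficient space used below, let $\Lambda$ be multiplication by $\lambda_j$. We use the norm
\[
\|w\|^2=\sum_j(1+|\lambda_j-n|)w_j^2
\]
and its dual norm $\|\cdot\|_*$. Inverses of Hessians are measured from $\|\cdot\|_*$ to $\|\cdot\|$. For $D\ge1$, a cluster has $O(\sqrt D)$ indices with $|\lambda_j-n|\le D$, so $\|f\|_4\le CD^{1/8}|w|$ when $w$ is supported on them. Dyadic summation gives, with absolute constants,
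\begin{equation}\label{tail1}
\|f\|_4\le C|w|^{3/4}\|w\|^{1/4},\qquad
\|f\|_4\le CD^{-3/8}\|w\|\ \text{ if }w_j=0\text{ for }|\lambda_j-n|\le D.
\end{equation}

\subsection{Solutions of the cluster equation}

The \emph{cluster equation} is
\begin{equation}\label{cl}
G_c(w,\nu):=(\Lambda-\nu)w+\tfrac14\nabla q_c(w)=0,
\end{equation}
and $G_c'$ denotes the derivative in $w$. For axis and oblique clusters, \eqref{cl} reads
\begin{equation}\label{ode}
-f''+\alpha|f|^2f=\Omega f,\qquad\Omega=\nu-d^2+2\alpha N.
\end{equation}
For $\gamma>0$, let $f_\gamma$ be the positive Dirichlet solution of $-f''+f^3=\Phi(\gamma)f$ on $(0,\pi)$ with $\av{f^2}=\gamma$, extended to be odd and $2\pi$-periodic. Put
\[
\Theta(\gamma)=1+2\gamma-\Phi(\gamma).
\]
The next lemma is proved in Appendix~\ref{a:theta}.

\begin{lemma}\label{l:theta}
The function $\Theta$ is smooth, $\Theta(\gamma)/\gamma$ is nondecreasing, and
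\[
\tfrac12\le\Theta'\le2,\qquad\gamma/2\le\Theta(\gamma)\le\gamma/2+\gamma^2/8.
\]
Moreover, $\Theta(3g_c/2)=1$. In particular, $g_c\le4/3$.
\end{lemma}

\begin{lemma}\label{l:branches}
Let $c$ be a cluster, $\lambda$ an integer, and $S$ a nonempty subset of $\{j\in J_c:\lambda_j=\lambda\}$, so that $|S|\le2$. Attached to $S$ are $2^{|S|}$ smooth branches of solutions of \eqref{cl}, parametrized by the mass $N=|S|z>0$. On each of them $\nu=\lambda-T(z)$, where
\begin{equation}\label{T}
\tfrac34\le T'\le3,\qquad\tfrac34z\le T(z)\le\tfrac34z+\big(\tfrac34z\big)^2,\qquad T(z)\le\Theta(3N/2).
\end{equation}
Every solution with $0<N<4/3$ lies on exactly one such branch. On a branch, if $N<4/3$, or if $c$ is an axis cluster, then $G_c'$ is invertible and has exactly $\#\{j:\lambda_j<\lambda\}+|S|$ negative directions.
\end{lemma}

We call $\lambda$ the \emph{level} of the branch and the elements of $S$ its \emph{leading modes}.

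\begin{proof}
A single point is covered by \eqref{diag}, with $T(z)=3z/4$. Consider the other two types.

\emph{Step 1: classification.} A real nonconstant periodic solution $h$ of \eqref{ode} changes sign. If its zeros have spacing $\pi/\kappa$, it is a translate of $\alpha^{-1/2}\kappa f_\gamma(\kappa\xi)$ with $\gamma=\alpha N/\kappa^2$. We call it a standing wave. For such a wave,
\begin{equation}\label{sn}
\Omega=\kappa^2\Phi(\gamma),\qquad\nu=d^2+\kappa^2-\kappa^2\Theta(\gamma).
\end{equation}
In an axis cluster, $f$ is real, odd and $2\pi$-periodic. Hence $\kappa\in\N$, and there are two branches for each $\kappa$.

In an oblique cluster, the admissible functions are those with
\[
f(\xi+2\pi/|p|)=e^{2\pi\mathrm i\theta}f(\xi),\qquad f(-\xi)=\overline{f(\xi)}.
\]
Put $\rho=|f|^2$. The current $I=\operatorname{Im}(\bar ff')$ is constant. If $\rho$ is constant, then $f=\pm\sqrt Ne^{\mathrm i\kappa_j\xi}$ is a plane wave, with $S=\{j\}$ and $T(z)=3z/4$.

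If $\rho$ is not constant and $I=0$, then $f=h$ with $h$ an even standing wave, or $f=\mathrm ih$ with $h$ an odd one. Indeed, $f(0)$ is real, $f'(0)$ is imaginary, and their product vanishes. The periodicity condition holds exactly when both $\kappa$ and $-\kappa$ are among the $\kappa_j$. This gives four branches with $|S|=2$, and $\kappa^2\ge|p|^2/4\ge1/2$.

For standing waves in either type of cluster, \eqref{sn} gives
\[
T(z)=\kappa^2\Theta\big(3z/(2\kappa^2)\big),\qquad\kappa^2\ge1/|S|.
\]
Thus \eqref{T} follows from Lemma~\ref{l:theta}.

It remains to show that $N\ge4/3$ if $\rho$ is not constant and $I\ne0$. Replacing $p$ by $-p$ if necessary, assume $I>0$. The first integral of \eqref{ode} gives
\[
\rho'^2=2\alpha(\rho-\rho_1)(\rho_2-\rho)(\rho_3-\rho),\qquad I^2=\alpha\rho_1\rho_2\rho_3/2,
\]
where $0<\rho_1<\rho_2<\rho_3$ and $\rho$ oscillates between $\rho_1$ and $\rho_2$. Its minimal period is $2\pi/a$ with $a\in|p|\N$. The mean phase gradient $\kappa=\av{I/\rho}$ is one of the $\kappa_j$, and hence so is $\kappa-a$. Put $\zeta=(1-\rho/\rho_3)^{1/2}$. Changing variables from $\xi$ to $\rho$ over one period, we find
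\[
\av{\zeta}=\frac a{\sqrt{2\alpha\rho_3}},\qquad\av{I\zeta/\rho}=\frac a2,\qquad\frac{\av{\zeta\rho}}{\av\zeta}=\frac{\rho_1+\rho_2}2.
\]
Since $(1-\zeta)/\rho=1/(\rho_3(1+\zeta))$, the first two identities yield
\[
\kappa^2-(\kappa-a)^2=a(2\kappa-a)=2\alpha\sqrt{\rho_1\rho_2}\,\av\zeta\Big\langle\frac1{1+\zeta}\Big\rangle.
\]
This number is positive and is a difference of two $\lambda_j$, so it is at least $1$. On the other hand, $1/(1+\zeta)\le1-\zeta/2$ gives $\av\zeta\av{(1+\zeta)^{-1}}\le1/2$. As $\zeta$ decreases with $\rho$, the third identity gives $N=\av\rho\ge(\rho_1+\rho_2)/2\ge\sqrt{\rho_1\rho_2}$. Hence $1\le\alpha N=3N/4$.

\emph{Step 2: invertibility.} The operator $G_c'$ is Fredholm of index zero, so it suffices to examine its kernel. At a plane wave with index $j$, it acts as $-2\alpha N$ on mode $j$. On the modes $j\pm l$, $l\ge1$, it acts as
\[
\begin{pmatrix}h_++\alpha N&\alpha N\\ \alpha N&h_-+\alpha N\end{pmatrix},\qquad h_\pm=\lambda_{j\pm l}-\lambda_j\in\Z,\quad h_++h_->0.
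\]
The determinant is $h_+h_-+\alpha N(h_++h_-)$. It is positive if $h_\pm\ge0$. If, say, $h_-\le-1$, it equals $h_+(h_-+\alpha N)+\alpha Nh_-$, which is negative because $\alpha N<1$.

At a standing wave $h$, put $L_+=-\partial^2+3\alpha h^2-\Omega$ and $L_-=-\partial^2+\alpha h^2-\Omega$. After removing the constant phase of $f$, a kernel element has the form $v_1+\mathrm iv_2$ with
\[
L_+v_1=4\alpha\av{hv_1}h,\qquad L_-v_2=0.
\]
Here $v_1$ and $v_2$ are bounded and real, $v_1$ has the parity of $h$, and $v_2$ has the opposite parity. In an axis cluster $v_2=0$.

We claim that the bounded solutions of $L_+v=0$ and $L_-v=0$ are the multiples of $h'$ and $h$, respectively. These two solutions are antiperiodic over the period $\pi/\kappa$ of the coefficients. A second bounded solution would force the monodromy matrix to be minus the identity. Then $0$ would be a Dirichlet eigenvalue on every interval of length $\pi/\kappa$. For $L_+$, this fails on a nodal interval of $h$, where $L_+>L_-\ge0$. For $L_-$, take the interval between two consecutive zeros of $h'$. There $h'$ is the Dirichlet ground state of $L_+$, so the first Dirichlet eigenvalue of $L_-$ is negative. Also $h$ is the second Neumann eigenfunction of $L_-$, so its second Dirichlet eigenvalue is positive. The claim follows.

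By parity, $v_2=0$. Along the branch, $L_+\partial_Nh=\alpha\Phi'(\gamma)h$ and $\av{h\partial_Nh}=1/2$, where $0<\Phi'\le3/2$ (Appendix~\ref{a:theta}). By the claim and parity, $v_1$ is a multiple of $\partial_Nh$. A nonzero multiple would require $\Phi'=2$. Hence $v_1=0$.

\emph{Step 3: negative directions.} By Step 2, their number is constant along the branch in the stated range, so we let $N\to0$. Then $w/\sqrt z$ tends to a vector with entries $\pm1$ on $S$ and $0$ elsewhere. The eigenvalues of $G_c'$ with $\lambda_j\ne\lambda$ have the sign of $\lambda_j-\lambda$. By \eqref{diag} and first-order perturbation theory, the others are $T(z)-\frac94w_j^2+o(z)$. This equals $-\frac32z+o(z)$ for $j\in S$ and $\frac34z+o(z)$ for $j\notin S$.
\end{proof}

Differentiating \eqref{cl} along a branch gives $G_c'\partial_\nu w=w$. Consequently, whenever $G_c'$ is invertible,
\begin{equation}\label{slope}
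(w,G_c'^{-1}w)=\frac12\frac{dN}{d\nu}\le-\frac16.
\end{equation}
The derivative of $(\Lambda w,w)+\frac12q_c(w)$ with respect to $N$ along a branch is $\nu$, so
\begin{equation}\label{clenergy}
(\Lambda w,w)+\tfrac12q_c(w)=\lambda N-|S|\int_0^zT(z')\,dz'.
\end{equation}

We also need invertibility with constants independent of the cluster and of $n$. The following lemma, proved in Appendix~\ref{a:uniform}, provides it.

\begin{lemma}\label{l:uniform}
Let $0<g_2<4/3$. There are $\delta,C>0$, depending only on $g_2$, with the following property. Suppose that $c$ is a cluster, $|\nu-n|\le1$, $0<N=|w|^2\le g_2$ and $\|G_c(w,\nu)\|_*\le\delta N^{3/2}$. Then
\[
\|w\|\le C\sqrt N,\qquad\|G_c'(w,\nu)^{-1}\|\le C/N,
\]
and there is $v$ with $G_c(v,\nu)=0$ and $\|v-w\|\le C\|G_c(w,\nu)\|_*/N$.
\end{lemma}

\section{Ordering of the excited states}\label{s:order}

\subsection{A model energy and its perturbation}

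We place the GP problem and the cluster problems in one space. Enlarge the index set $\N^2$, on which $\lambda_k=|k|^2$, by adding a separate copy of each index of each $J_c$ that does not correspond to a point of $W$. The added indices satisfy $|\lambda_j-n|>K$. For a vector $y$ on the enlarged set, let $y_c$ be its restriction to $J_c$, and put
\[
Q_0(y)=3|y|^4+\sum_cq_c(y_c),\qquad Q_1(y)=\Big\langle\Big(\sum_{k\in\N^2}y_ke_k\Big)^4\Big\rangle.
\]
By \eqref{split}, these quartic forms agree on vectors supported in $W$. By \eqref{tail} and \eqref{tail1}, the associated symmetric four-linear forms satisfy
\begin{equation}\label{close}
\|Q_0\|+\|Q_1\|\le C,\qquad\|Q_1-Q_0\|\le C\varepsilon,\qquad\varepsilon:=K^{-1/8}=n^{-1/64}.
\end{equation}
For $\sigma\in[0,1]$, put $Q_\sigma=(1-\sigma)Q_0+\sigma Q_1$ and consider
\[
\cE_\sigma(y)=(\Lambda y,y)+\tfrac g2Q_\sigma(y)\quad\text{on}\quad|y|=1.
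\]
Its critical points solve $\Lambda y+\frac g4\nabla Q_\sigma(y)=\omega y$.

For $\sigma=1$ and $|\omega-n|<K$, the added coordinates vanish. These critical points are therefore exactly the solutions of \eqref{gp} in that range. The added coordinates do not affect nondegeneracy, and each one with $\lambda_j<n$ raises the Morse index by one.

For $\sigma=0$, put $w=\sqrt g\,y$ and $\nu=\omega-3g$, and assume $|\nu-n|\le1$. The equation then says that $w$ vanishes outside the clusters and that
\begin{equation}\label{model}
G_c(w_c,\nu)=0\ \text{ for all }c,\qquad\sum_c|w_c|^2=g.
\end{equation}
Let $H$ be the direct sum of the operators $G_c'(w_c,\nu)$ and of $\Lambda-\nu$ on the remaining coordinates. Up to a factor $2$, the constrained Hessian of $\cE_0$ is the restriction of $H$ to $w^\perp$.

\begin{lemma}\label{l:pert}
Let $(y_0,\omega_0)$ be a critical point of $\cE_0$ as above, with $g+\|y_0\|\le C_0$. Assume that $H$ has $\#\{j:\lambda_j<n\}+s$ negative directions and that, for some $B\ge1$,
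\[
g\|H^{-1}\|\le B,\qquad(w,H^{-1}w)\le-1/6.
\]
There are $c_1,c_2,C>0$, depending only on $C_0$, such that if $\varepsilon B^4\le c_1$, then each $\cE_\sigma$ has exactly one critical point with
\begin{equation}\label{ball}
\|y-y_0\|+|\omega-\omega_0|/g\le c_2B^{-2}.
\end{equation}
For this point, the left side of \eqref{ball} is at most $C\varepsilon B^2$, and $|\cE_\sigma(y)-\cE_0(y_0)|\le Cg\varepsilon$. For $\sigma=1$, it is a nondegenerate stationary state of index $i(n)+s-1$.
\end{lemma}

\begin{proof}
Write $\omega=\omega_0+g\chi$. The critical points are the zeros of
\[
F_\sigma(y,\chi)=\Big(g^{-1}(\Lambda-\omega_0)y-\chi y+\tfrac14\nabla Q_\sigma(y),\ \tfrac12(|y|^2-1)\Big).
\]
The derivative of $F_0$ at $(y_0,0)$ is
\[
(v,\chi)\mapsto\big(g^{-1}Hv+(6(y_0,v)-\chi)y_0,\ (y_0,v)\big).
\]
Eliminating $v$ and using the two hypotheses, we see that its inverse has norm at most $CB^2$. On the unit ball about $(y_0,0)$, \eqref{close} shows that the second derivatives of $F_\sigma$ are bounded and that $F_\sigma-F_0$ is $O(\varepsilon)$ in $C^1$. The contraction principle gives a unique zero in \eqref{ball}, at distance $O(\varepsilon B^2)$. It depends smoothly on $\sigma$, and $F_\sigma'$ is invertible there. Hence the critical point is nondegenerate and its Morse index is independent of $\sigma$.

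At $\sigma=0$, the vector $H^{-1}w$ is a negative direction of $H$ and is $H$-orthogonal to $w^\perp$. So the constraint removes exactly one negative direction. Discarding the added coordinates at $\sigma=1$ gives the stated index. Finally, the $\sigma$-derivative of the critical value is $\frac g2(Q_1-Q_0)(y)=O(g\varepsilon)$.
\end{proof}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem~\ref{t:class}]
Fix $g_2$ with $2\beta_1/\pi^2<g_2<g_c$, and put $t_1=\Theta(3g_2/2)<1$. All estimates below are uniform for $0<\beta\le\beta_1$. Write $r=r(n)$ and $\nu=n-t$. Since the $\lambda_j$ are integers,
\begin{equation}\label{free}
\|(\Lambda-\nu)^{-1}\|\le C/t\qquad\text{for }0<t\le t_1.
\end{equation}

\emph{Step 1: existence.} Choose $s\ge1$ of the $r$ modes with $|k|^2=n$. In each cluster containing a chosen mode, select a branch whose leading modes are the chosen ones, and set all other clusters to zero. There are $2^s\binom rs$ such choices. Equation \eqref{model} becomes
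\[
T_1(z_1)=\dots=T_s(z_s)=t,\qquad z_1+\dots+z_s=g,
\]
where a branch with two leading modes is listed twice. By \eqref{T}, this system has a unique solution, and $t\le t_1$. Some $z_j$ is at least $g/s$ and some $z_j$ is at most $g/s$, so
\[
b/s\le t\le b/s+b^2/s^2.
\]
By \eqref{clenergy}, the model energy is $n+\frac32g-\tau$, where $\tau=g^{-1}\sum_j\int_0^{z_j}T_j$. The lower bound in \eqref{T} gives $\tau\ge b/(2s)$. By convexity, $(z_j)$ minimizes $\sum_j\int_0^{z_j}T_j$ subject to $\sum z_j=g$. Comparison with $z_j=g/s$ gives $\tau\le b/(2s)+b^2/(3s^2)$. Thus the model critical point satisfies \eqref{levels} exactly.

Each nonzero cluster has mass at least $t/3$. Lemma~\ref{l:uniform} and \eqref{free} give $\|y_0\|\le C$ and $g\|H^{-1}\|\le Cg/t\le Cr$. The other hypotheses of Lemma~\ref{l:pert} follow from Lemma~\ref{l:branches} and \eqref{slope}. Since $r\le n^{o(1)}$, that lemma applies for large $n$ with $B=Cr$.

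We obtain a nondegenerate state of index $i(n)+s-1$ that satisfies \eqref{levels} up to $O(g\varepsilon r^2)=O(gn^{-1/100})$. It lies in $\cS_n$, because $b/r\le t\le t_1$. Different choices give different states. Otherwise, two distinct model critical points would lie within $O(\varepsilon r^2)$ of each other, contradicting uniqueness in \eqref{ball} at $\sigma=0$.

\emph{Step 2: there are no other states.} Let $u\in\cS_n$ have coefficient vector $y$, and put $w=\sqrt g\,y$, $N_c=|w_c|^2$ and $\nu=\omega-3g=n-t$. Then $0\le t<1$. Theorem~\ref{t:bound}, \eqref{tail} and the equation give $\|y\|\le C$. Let $w_{\rm out}$ be the part of $w$ outside the clusters. By \eqref{close},
\begin{equation}\label{res}
\sum_c\|G_c(w_c,\nu)\|_*^2+\|w_{\rm out}\|^2\le C\varepsilon^2g^3.
\end{equation}

Call $c$ \emph{active} if $N_c\ge g\varepsilon^{1/2}$. For such a cluster, $\|G_c(w_c,\nu)\|_*\le C\varepsilon^{1/4}N_c^{3/2}$. Lemma~\ref{l:uniform} gives an exact solution $v_c$, with the same $\nu$, such that
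\begin{equation}\label{near}
\|w_c-v_c\|\le C\|G_c(w_c,\nu)\|_*/(g\varepsilon^{1/2})
\end{equation}
and $|v_c|^2=N_c(1+o(1))\le g_2$. By Lemma~\ref{l:branches}, $v_c$ lies on a branch whose level $\lambda$ satisfies $0<\lambda-\nu\le t_1<1$. This is where $\beta<\beta_c$ is essential: it forces $\lambda=n$ for every active cluster. It also follows that $\frac38|v_c|^2\le t\le t_1$.

Since $\|y\|\le C$, half of the mass of $y$ lies on modes with $||k|^2-n|\le C$. There are at most $n^{o(1)}$ such modes, so some cluster has $N_c\ge gn^{-o(1)}$. This cluster is active. Hence $r\ge1$ and $gn^{-o(1)}\le t\le t_1$.

For an inactive cluster, \eqref{free} and \eqref{tail1} give
\[
t\|w_c\|\le C\|G_c(w_c,\nu)\|_*+CN_c\|w_c\|.
\]
Here $N_c=o(t)$, so \eqref{near} holds with $v_c=0$. By \eqref{res}, the vector $v=(v_c)$ satisfies $\|w-v\|\le C\sqrt{g\varepsilon}$.

The vector $v$ is formed from one of the choices of branches in Step~1, but its mass is $g(1+O(\varepsilon^{1/2}))$. Along these branches, the total mass has $t$-derivative at least $1/3$. It therefore equals $g$ after $t$ is changed by $O(g\varepsilon^{1/2})$. During this change, Lemma~\ref{l:uniform} gives $\|\partial_tv_c\|=\|G_c'^{-1}v_c\|\le Ct^{-1/2}$ on each of the at most $r$ nonzero clusters. So a model critical point $(y_0,\omega_0)$ from Step~1 satisfies
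\[
\|y-y_0\|+|\omega-\omega_0|/g\le\varepsilon^{1/2}n^{o(1)}.
\]
For large $n$, this is within the radius in \eqref{ball}. Thus $u$ is one of the states already constructed.

\emph{Step 3: the remaining levels for small $\beta$.} Fix one $\beta_1$ and its $n_0$. Only finitely many levels remain, and we use the local bifurcation argument (cf.\ \cite{MP}). States with $\omega\le n_0+3g$ are bounded in $H_0^1$. As $g\to0$, they converge along subsequences to eigenfunctions with some eigenvalue $n\le n_0$. Let $\Pi$ project onto that eigenspace, and write $u=v+gv^\perp$ with $v=\Pi u$, and $\omega=n+g\chi$. Then \eqref{gp} becomes
\begin{equation}\label{LS}
(-\Delta-n-g\chi)v^\perp+(1-\Pi)u^3=0,\qquad\Pi u^3=\chi v,\qquad\av{u^2}=1.
\end{equation}
Hence $v^\perp$ and $\chi$ converge too, and the limit of $v$ is a critical point of $\av{v^4}$ on the unit sphere of the eigenspace.

For four lattice points on one circle with sum zero, the vectors $a,a',a''$ in \eqref{orth} are mutually orthogonal, so one of them vanishes. Thus $\av{v^4}=3-\frac34\sum y_k^4$ for $v=\sum y_ke_k$ on this sphere. Its critical points have $s$ coordinates equal to $\pm s^{-1/2}$ and the rest zero. They are nondegenerate of index $s-1$.

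By the implicit function theorem applied to \eqref{LS}, each of them continues to exactly one state for small $g$. By the compactness just noted, there are no other states. First-order perturbation of the Hessian shows that these states are nondegenerate of index $i(n)+s-1$. They satisfy
\begin{equation}\label{low}
\omega=n+3g-b/s+O(g^2),\qquad\cE=n+\tfrac32g-b/(2s)+O(g^2).
\end{equation}
In particular, they belong to $\cS_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a), (b) and Corollary~\ref{c:count}]
For $\beta\le\beta_1<\beta_c$, the number $b$ is bounded away from $1$. For $s\ge2$, the intervals in \eqref{levels} belonging to $s-1$ and $s$ are separated by
\[
\frac b{s-1}-\frac bs-\frac{b^2}{s^2}\ge\frac{b(1-b)}{s^2},\qquad
\frac b{2(s-1)}-\frac b{2s}-\frac{b^2}{3s^2}\ge\frac b{6s^2}.
\]
Since $s\le n^{o(1)}$, these gaps dominate the errors after $n_0$ is enlarged. So \eqref{rule} holds within each $\cS_n$ with $n\ge n_0$. It also holds between two such sets. Indeed, on $\cS_n$ both $\omega-3g$ and $\cE-\frac32g$ lie in $(n-1,n]$, while the index lies in $[i(n),i(n+1)-1]$.

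The remaining states have bounded $\omega$ and $\cE$, and bounded index by \eqref{indexbound}. A state with sufficiently large $\mu$ exceeds all of them in all three quantities. This proves (a). For small $\beta$, \eqref{low} extends both comparisons to all $n$, which proves (b). The corollary follows from Theorem~\ref{t:class}(a) and the same bound on the indices of the remaining states.
\end{proof}

\subsection{Above the threshold}

When $g>g_c$, the branch of the mode $(m,1)$, whose level is $m^2+1$, reaches values $\nu<m^2$ before it has used all the mass. It can then be combined with branches of level $m^2$.

\begin{proof}[Proof of Theorem~\ref{t:main}(c)]
Fix $g>g_c$ and a large integer $s$, to be chosen depending only on $g$. The circle of radius $5^s$ contains $2s\ge s+2$ points of $\N^2$. Let $m=5^sl$ and $n=m^2$, with $l\to\infty$. After multiplication by $l$, these points lie on $|k|^2=n$, at distance at least $l\gg K$ from each other and from the axes. By Lemma~\ref{l:geom}(i), they belong to distinct clusters, none of which is an axis cluster. Each is the only leading mode of a branch with $T(z)=3z/4$. The point $(m,1)$ belongs to an axis cluster, since $(m,\pm1)\in W$.

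We construct two solutions of \eqref{model}. Solution $\mathrm B$ uses $s+2$ of the above branches, each with mass $g/(s+2)$. It has
\[
\nu_{\mathrm B}=n-t_{\mathrm B},\qquad t_{\mathrm B}=\frac{3g}{4(s+2)},\qquad\cE_{\mathrm B}<n+\frac32g.
\]
Solution $\mathrm A$ uses $s$ of them, each with mass $4t/3$, together with the branch of $(m,1)$ with mass $N$. With $\nu=n-t$, the conditions are
\[
\Theta(3N/2)=1+t,\qquad N+4st/3=g.
\]
The first equation defines $N$ as an increasing function of $t$, with $N=g_c$ at $t=0$. Hence there is a unique solution $t=t_{\mathrm A}$, and $0<t_{\mathrm A}<3(g-g_c)/(4s)$. By \eqref{clenergy},
\[
g\Big(\cE_{\mathrm A}-n-\frac32g\Big)=\int_0^N\big(1-\Theta(3z/2)\big)\,dz-\frac23st_{\mathrm A}^2.
\]
As $s\to\infty$, the right side tends to $\int_0^{g_c}(1-\Theta(3z/2))\,dz>0$. Fix $s$ so large that the right side is positive and $t_{\mathrm A}<t_{\mathrm B}<1/2$. Then $\cE_{\mathrm A}-\cE_{\mathrm B}$ and $\nu_{\mathrm A}-\nu_{\mathrm B}$ are positive and independent of $l$.

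Apart from the axis cluster in $\mathrm A$, all masses are below $2/3$, so Lemmas~\ref{l:branches} and~\ref{l:uniform} apply to the nonzero clusters. On that axis cluster, $\lambda_j-n=j^2$, so the solution and $G_c'$ do not depend on $l$. By Lemma~\ref{l:branches}, this operator is invertible and has one negative direction. On all other coordinates, $H=\Lambda-\nu$, and $\nu$ stays at a fixed positive distance from $\Z$.

Thus $\|y_0\|$ and $\|H^{-1}\|$ are bounded independently of $l$ for both solutions, and \eqref{slope} holds on every nonzero cluster. The number of negative directions of $H$ exceeds $\#\{j:\lambda_j<n\}$ by $s+1$ for $\mathrm A$ and by $s+2$ for $\mathrm B$. For large $l$, Lemma~\ref{l:pert} gives nondegenerate states $\phi$ and $\psi$ of indices $i(n)+s$ and $i(n)+s+1$. Their values of $\cE$ and $\omega$ differ from those of $\mathrm A$ and $\mathrm B$ by $o(1)$. Therefore $E(\psi)<E(\phi)$ and $\mu(\psi)<\mu(\phi)$.
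\end{proof}

\begin{remark}
All the positive interaction strengths used for the square box in \cite{LXY}, from $\beta=10$ to $\beta=1000$, exceed $\beta_c$. At these values, the rule observed there for the first few states does not extend to all states.
\end{remark}

\section{Concluding remarks}\label{s:end}

For real states of a repulsive BEC in the unit square, the Morse index orders the high energies and chemical potentials when $\beta<\beta_c$, and it fails to do so infinitely often when $\beta>\beta_c$. Below the threshold, the number of states of each large index is given exactly by the arithmetic of sums of two squares. For weak interaction, this yields a complete list of the real stationary states, against which methods such as the CGAD can be tested. The borderline case $\beta=\beta_c$ is not decided here. The constants $\beta_0$ and $n_0$ come from compactness arguments and are not explicit. In particular, we do not know whether low-lying inversions occur for some $\beta$ between $\beta_0$ and $\beta_c$.

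\appendix

\section{Proof of Lemma~\ref{l:window}}\label{a:window}

By the Cauchy--Schwarz inequality, $\|v\|_4^4=\|v^2\|_2^2\le\mathcal M\|v\|_2^4$, where $\mathcal M$ is the largest number of representations of a vector $l$ as $k+k'$ with $k,k'$ in the Fourier support. If $K\ge\lambda/2$, the support has $O(K)=O(K^{3/2}\lambda^{-1/2})$ points, and the claim follows.

Let $K<\lambda/2$. By the triangle inequality, we may assume that the support lies in one closed quadrant. Then $|l|^2\ge|k|^2+|k'|^2\ge\lambda$. Write $k=l/2+a$ and $k'=l/2-a$. The conditions on $|k|^2$ and $|k'|^2$ give
\[
|a\cdot l|\le K,\qquad\big||a|^2+|l|^2/4-\lambda\big|\le K.
\]
So the component of $a$ along $l$ has modulus at most $K/\sqrt\lambda$. The square of its transverse component lies in a fixed interval of length $3K$. Hence $k$ lies in one of two rectangles with sides $2K/\sqrt\lambda$ and $\sqrt{3K}$. It follows that $\mathcal M\le C\sqrt K(1+K/\sqrt\lambda)$, as required.

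\section{Proof of Lemma~\ref{l:theta}}\label{a:theta}

The positive Dirichlet solutions are $\sqrt{2m}\,a\operatorname{sn}(a\xi\,|\,m)$ with $a=2\mathsf K(m)/\pi$ and $0<m<1$; see \cite{CCR}. For them,
\[
\Phi=4(1+m)\mathsf K^2/\pi^2,\qquad\gamma=8\mathsf K(\mathsf K-\mathsf E)/\pi^2.
\]
The map $m\mapsto\gamma$ is an increasing diffeomorphism of $(0,1)$ onto $(0,\infty)$. Hence $f=f_\gamma$ is unique and depends smoothly on $\gamma$, and $\Phi(0+)=1$. By uniqueness, $f$ minimizes $\av{f'^2+f^4/2}$ at mass $\gamma$. We have $\av{f'^2}\ge\gamma$. Comparison with $\sqrt{2\gamma}\sin\xi$ and the identity $\gamma\Phi=\av{f'^2+f^4}$ then give
\[
\av{f^4}\le\tfrac32\gamma^2,\qquad\av{f^4}\le\gamma(\Phi-1).
\]

The Dirichlet operator $L=-\partial^2+3f^2-\Phi$ is positive definite. With $\dot f=\partial_\gamma f$, we have $L\dot f=\Phi'f$, $Lf=2f^3$ and $\av{f\dot f}=1/2$. Thus $\Phi'=2\av{\dot fL\dot f}>0$, and
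\[
(\gamma\Phi')^2=\av{fL\dot f}^2\le\av{\dot fL\dot f}\av{fLf}=\Phi'\av{f^4}.
\]
Therefore $0<\Phi'\le\min\{3/2,(\Phi-1)/\gamma\}$. This gives $\frac12\le\Theta'\le2$, $\Theta\ge\gamma/2$, and the monotonicity of $\Theta(\gamma)/\gamma$.

For the upper bound, let $\psi=e^{a\cos2\xi}\sin\xi$, now with $a=\gamma/(4+\gamma)$. Then
\[
P:=-\psi''/\psi=1+4a-2a^2+8a\cos2\xi+2a^2\cos4\xi.
\]
Since $\psi$ is the Dirichlet ground state of $-\partial^2-P$, we have $\av{f'^2}\ge\av{Pf^2}$. Put $\rho=f^2/\gamma$, so that $\av\rho=1$. Completing the square,
\[
\Phi\ge\av{P\rho+\gamma\rho^2}\ge\gamma+\av P-\frac{\av{(P-\av P)^2}}{4\gamma}=1+\gamma+2a-\frac{a^4}{2\gamma}.
\]
Moreover,
\[
2a-\frac{a^4}{2\gamma}=\frac\gamma2-\frac{\gamma^2}8+\frac{\gamma^3}{8(4+\gamma)}-\frac{\gamma^3}{2(4+\gamma)^4}\ge\frac\gamma2-\frac{\gamma^2}8.
\]
Hence $\Theta\le\gamma/2+\gamma^2/8$.

Finally, $\Theta(\gamma)=1$ has a unique root $\gamma_c$, and $\gamma_c\le2$. This equation means $\Phi=2\gamma$, that is, $(3-m)\mathsf K=4\mathsf E$. So $m_*$ exists and is unique, and
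\[
\gamma_c=2(1+m_*)\mathsf K(m_*)^2/\pi^2=3\beta_c/\pi^2=3g_c/2.
\]

\section{Proof of Lemma~\ref{l:uniform}}\label{a:uniform}

By \eqref{tail1}, $\|\nabla q_c(w)\|_*\le C\|f\|_4^3\le C|w|^{9/4}\|w\|^{3/4}$. Also $\|w\|\le C|w|+C\|(\Lambda-\nu)w\|_*$. For $\delta\le1$, Young's inequality gives $\|w\|\le C\sqrt N$.

Suppose that the bound on the inverse fails for all $\delta$ and $C$. Then there is a sequence of data $(n,c,\nu,w)$ with
\[
\|G_c(w,\nu)\|_*=o(N^{3/2}),\qquad N\|G_c'(w,\nu)^{-1}\|\to\infty,
\]
where the norm is infinite if there is no inverse. Let $Z$ consist of the index with the smallest $|\lambda_j-\nu|$, or of the two such indices if $c$ is oblique. Put $D=\inf_{j\notin Z}|\lambda_j-\nu|$, with $D=\infty$ for a single point. Each integer occurs at most $|Z|$ times among the $\lambda_j$, so $D\ge1/2$. On vectors vanishing on $Z$, the operator $\Lambda-\nu$ has a uniformly bounded inverse, and $\|f\|_4\le\eta\|w\|$ with $\eta=CD^{-3/8}$. After passing to a subsequence, one of two cases occurs.

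\emph{Case 1: $N\to0$ or $D\to\infty$.} Then $\eta N\to0$. Write $w=w_Z+w_\perp$. The equation gives $\|w_\perp\|\le CN^{3/2}$, so the function associated with $w_\perp$ has $L^4$ norm $O(\eta N^{3/2})=o(\sqrt N)$. Replacing $w$ by $w_Z$ thus changes $\nabla q_c$ by $o(N^{3/2})$ and $\nabla^2q_c$ by $o(N)$.

We may assume that $w_j^2/N$ converges for each $j\in Z$; the limits sum to one. If the limit for $j$ is positive, then \eqref{diag} and the equation give $\lambda_j-\nu=\frac34w_j^2+o(N)$.

In the splitting $w_Z+w_\perp$, the second diagonal block of $G_c'$ is $\Lambda-\nu+O(\eta^2N)$, and the off-diagonal blocks are $O(\eta N)$. The Schur complement on $Z$ is therefore
\[
\operatorname{diag}(a_j)+o(N),\qquad a_j=\lambda_j-\nu-\tfrac94w_j^2.
\]
If $w_j^2/N$ has a positive limit, then $a_j=-\frac32w_j^2+o(N)$. If the limit is zero, the other index of $Z$ carries mass $N+o(N)$. As the two $\lambda_j$ differ by an integer, we then have $a_j\in\Z+\frac34N+o(N)$, where $\frac34N\le\frac34g_2<1$.

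In both situations, $|a_j|\ge c_0N(1+|\lambda_j-n|)$ eventually, for some $c_0>0$ fixed along the subsequence. Hence $\|G_c'^{-1}\|=O(1/N)$, a contradiction.

\emph{Case 2: $N$ is bounded below and $D$ is bounded above.} In an oblique cluster, three values of $d^2+|p|^2(j+\theta)^2$, at distinct indices, lie within $D$ of $\nu$. Two of these indices have $j+\theta$ of the same sign. This bounds $|p|$, the corresponding $|j+\theta|$, and $|\nu-d^2|$. Since $\theta\in|p|^{-2}\Z$, only finitely many pairs $(|p|,\theta\bmod1)$ occur. In an axis cluster, two values of $d^2+j^2$ lie within $D$ of $\nu$, which again bounds $|\nu-d^2|$.

Along a subsequence, after relabelling the indices, $\Lambda-d^2$ and $q_c$ are fixed and $\nu-d^2$ converges. The norms $\|w\|$ are uniformly equivalent to the $H^1$ norm of $f$ over a fixed period. By compactness, $f$ converges in $L^4$ along a further subsequence, and then in $H^1$ by the equation. The limit solves a cluster equation and has mass in $(0,g_2]$. By Lemma~\ref{l:branches}, its linearization is invertible. This is again a contradiction.

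Finally, $G_c'$ is Lipschitz with constant $C\sqrt N$ on the ball of radius $\sqrt N$ about $w$. Since
\[
\|G_c'(w,\nu)^{-1}\|^2\,\sqrt N\,\|G_c(w,\nu)\|_*\le C\delta,
\]
the contraction principle gives the exact solution $v$ and the stated estimate, after $\delta$ is decreased if necessary.

\end{document}
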